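# Edge Server Collaborative Training in Smooth Convex Federated Learning: The Optimal Rate With Many Devices

Claude

*Autonomous unpublished manuscript*

***Abstract*—In collaborative federated learning (FL), an edge server trains on an auxiliary dataset between aggregations. The bound of Xiang et al. for this scheme is of order $1/T$ in the number of iterations and applies only above a positive error level. In this paper, we determine how much the auxiliary dataset can contribute, for convex $\beta$-smooth losses with exact gradients, full participation, and known problem constants. Let $\delta$ and $\delta_s$ be the gradient divergences of the devices and the server, and let $D$ bound the initial distance to a minimizer. With $R$ rounds of $e$ epochs, we attain the error**

$$O\left(\frac{\beta D^2}{(eR)^2}+\min\left\{\frac{\beta D^2}{R^2},\ \frac{\delta D}{R},\ \frac{\delta_sD}{\sqrt R}\right\}\right).$$

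**We prove a matching lower bound for all randomized first-order schemes in high dimension, provided that the number of devices $m\ge2$ satisfies $m\ge R$ or $\delta_s\ge\delta/\sqrt m$. Thus, when $m\ge R$, an auxiliary dataset with $\delta_s\ge\delta/\sqrt R$ cannot improve the worst-case order. If the auxiliary loss may be nonconvex, the minimum above is the optimal order for every $m\ge2$, among deterministic schemes with sufficiently many epochs.**

***Index Terms*—Auxiliary dataset, communication rounds, federated learning, lower bounds, mobile edge computing.**

## I. Introduction

In mobile edge computing (MEC), every round of federated learning (FL) uses unreliable wireless links, so the number of rounds should be small. Two resources can replace communication. End devices can train for several epochs before uploading, and the edge server can train on data of its own. Both introduce bias, because neither a device's data nor the server's data follow the global distribution.

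Xiang et al. [1] combine these resources in the edge server collaborative training (ES co-training) scheme. Their Theorem 1 bounds the error after $T=eR$ iterations by an expression of the form

$$\frac{1}{T\,(c_1-c_2/\mu^2)}. \tag{1}$$

Here $\mu$ is a lower bound on the error itself, and $c_2$ grows with the gradient divergences and exponentially with $e$. The denominator must be positive, so (1) certifies no accuracy below $\sqrt{c_2/c_1}$. By comparing two such bounds, they accept an auxiliary dataset when its divergence $\delta_s$ is below a fixed fraction of the device divergence $\delta$.

This leaves open whether the error floor is real, what the best rate is, and whether the two resources together are more powerful than the better one alone. We study these questions for smooth convex losses with exact gradients and full participation. Our contributions are the following.

1) For unmodified ES co-training, we give an explicit last-iterate bound with no exponential factor, in terms of the root-mean-square device divergence. We also show that the error floor is real for every fixed positive share of server epochs (Theorem 1).
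2) We give an accelerated scheme, tuned with the problem constants, whose error is the one displayed in the abstract. It replaces $1/T$ by $1/T^2$ and the floor by a term that vanishes with $R$ (Theorem 2).
3) We prove that no randomized first-order scheme has a better worst-case order in high dimension when $m\ge R$ or $\delta_s\ge\delta/\sqrt m$ (Theorem 3). This yields a validity condition for auxiliary datasets that depends on the number of rounds.
4) When the auxiliary loss may be nonconvex, we obtain the optimal order for every $m\ge 2$, among deterministic schemes with sufficiently many epochs (Theorem 4).

Section II discusses earlier work, and Section III fixes the model. Section IV presents the upper bounds, Section V presents the lower bounds, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

Several works analyze local training without server data. In [2], Wang et al. prove the bound on which (1) is based. In [3], Woodworth et al. obtain the noiseless rate $\beta D^2/T+(\beta\bar\delta^2D^4)^{1/3}R^{-2/3}$ for local gradient descent, where $\bar\delta$ bounds the gradient divergence. In [4], Patel et al. add the bound $\beta D^2/T+\bar\delta D/\sqrt R$.

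Other works use an auxiliary loss. In [5], Mai et al. assume bounded gradient divergences and prove convergence toward stationary points of a mixture of the global and auxiliary losses. In [6], Kovalev et al. give an optimal sliding method under Hessian similarity. In [7], Woodworth et al. use a proxy loss under the same type of condition. A small gradient divergence does not imply Hessian similarity, so the rates in [6] and [7] do not improve as $\delta_s$ decreases.

Lower bounds are known for the resources separately. In [8], Arjevani and Shamir prove an error bound of order $\delta/R$ for nonsmooth losses and a structured class of algorithms, and they suggest Moreau smoothing to match it. In [9], Scaman et al. obtain communication lower bounds of order $1/R$ under local or global Lipschitz conditions. In [10], Guzmán and Nemirovski smooth the classical maximum-of-coordinates instance, which gives order $1/\sqrt R$ for $R$ gradient queries. That instance does not bound rounds, because a device holding it can minimize it alone. In [11], Woodworth et al. use random rotations to bound the error in terms of the depth of parallel queries.

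To our knowledge, the joint dependence on $(\delta,\delta_s,e,R)$ has not been determined. Our upper bound adapts the accelerated proximal extragradient method of Monteiro and Svaiter [12], with the inner solver used in [6]. Its device mode uses a consensus penalty, as in [16]. The main new ingredients are the hard instances, which obstruct device training and server training simultaneously.

## III. System Architecture and Preliminaries

### A. System Architecture

As in the analysis of [1], we consider one edge server and $m\ge2$ end devices. Device $i$ holds a loss $F_i:\mathbb R^d\to\mathbb R$ with weight $p_i>0$, where $\sum_ip_i=1$. The server holds an auxiliary loss $G$. The objective is $F=\sum_ip_iF_i$.

An *epoch* is one query for the value and gradient of a party's own loss. In each round, the server sends messages to the devices, and each device runs at most $e_1$ epochs and replies. The server runs $e_2$ epochs, before or after this exchange.

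An *$(R,e)$-scheme* uses $R$ rounds with $e_1+e_2\le e$ in each, after which the server outputs a model $\hat w$. Messages, memory, and other computation are unrestricted. The split of the epochs may be adaptive, and the parties may share random bits. We write $T=eR$.

### B. Preliminaries

*Assumption 1:* The losses $F_i$ and $G$ are convex.

*Assumption 2:* The losses $F_i$ and $G$ are $\beta$-smooth, i.e., their gradients are $\beta$-Lipschitz.

*Assumption 3:* $F$ has a minimizer $w^*$ with $\|w_0-w^*\|\le D$, where $w_0$ is the initial model. We write $F^*=F(w^*)$.

*Definition 1 (Gradient Divergence):* The numbers $\delta_i,\delta_s>0$ satisfy, for all $w$,

$$\|\nabla F_i(w)-\nabla F(w)\|\le\delta_i,\qquad \|\nabla G(w)-\nabla F(w)\|\le\delta_s .$$

We set $\delta=\sum_ip_i\delta_i$, as in [1], and $\bar\delta^2=\sum_ip_i\delta_i^2$.

A scheme may use $p_i,\beta,D,\delta_i$, and $\delta_s$. The upper bounds do not need the Lipschitz continuity of the losses assumed in [1], while all our hard instances have that property.

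## IV. Accelerated Collaborative Federated Learning

### A. The Original ES Co-Training Process

We first bound the loss caused by aggregation.

*Lemma 1:* For any points $y_1,\dots,y_m$ and $z$,

$$F\Big(\sum_ip_iy_i\Big)\le\sum_ip_iF_i(y_i)+\sum_ip_i\delta_i\|y_i-z\| .$$

In round $r$ of ES co-training, each device takes $e_1$ gradient steps of size $\eta$ from $w_{r-1}$. The server averages the results with weights $p_i$ and takes $e_2$ steps of the same size on $G$ to obtain $w_r$. Let $e=e_1+e_2$ and $\alpha=e_2/e$.

*Theorem 1:* Let $0<\eta\le1/\beta$.

(a) Under Assumptions 1–3, ES co-training satisfies

$$F(w_R)-F^*\le\frac{D^2}{2\eta T}+\frac{\eta T\alpha^2\delta_s^2}{2}+\frac{\eta e(1+\ln R)}{2}\Big[(1-\alpha)^2\bar\delta^2+\alpha(1-\alpha)\delta_s^2\Big]. \tag{2}$$

(b) For all $\eta,e_1,e_2,R$, some one-dimensional instance with identical devices satisfies Assumptions 1–3 and

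$$F(w_R)-F^*\ge\min\{\beta D^2/8,\ \alpha\delta_sD/4\}.$$

*Proof:* See Appendix A for both results. □

For fixed $\alpha>0$, therefore, no analysis can remove the floor. The scheme itself has to change.

### B. The Accelerated Process

*1) Local Training:* A party that receives a model $x$ approximately minimizes its loss plus a proximal term.

*Lemma 2:* Let $f$ be convex and $2\beta$-smooth, and let $\Phi(y)=f(y)+\|y-x\|^2/(2\lambda)$. If $e\ge11$ and $0<\lambda\le\lambda_e:=e^2/(240\beta)$, then $e-1$ queries to $f$ suffice to find $y$ with

$$\lambda\|\nabla\Phi(y)\|\le\tfrac14\|y-x\|. \tag{3}$$

*2) Correction in the Edge Server:* The server also maintains a sequence $z_r$, which it updates only with exact gradients of a convex differentiable objective $P$.

**Algorithm 1: Accelerated Collaborative Training.**

1. Given $\lambda>0$ and $y_0=z_0$, set $A_0=0$.
2. For $r=1,\dots,R$:
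   - Let $\gamma_r>0$ solve $\gamma_r^2=\lambda(A_{r-1}+\gamma_r)$, and set $A_r=A_{r-1}+\gamma_r$.
   - Set $x_r=(A_{r-1}y_{r-1}+\gamma_rz_{r-1})/A_r$.
   - Obtain $y_r$ by local training from $x_r$.
   - Set $z_r=z_{r-1}-\gamma_r\nabla P(y_r)$.

*Lemma 3:* Suppose that, in every round,

$$\|y_r-x_r+\lambda\nabla P(y_r)\|^2\le\|y_r-x_r\|^2+\lambda^2\sigma^2. \tag{4}$$

Then, for every $u$,

$$P(y_R)-P(u)\le\frac{2\|z_0-u\|^2}{\lambda R^2}+\frac{\lambda\sigma^2R}{2}.$$

*Proof:* See Appendix B for Lemmas 2 and 3. □

*3) Training Modes:* We use three modes.

In the *server mode*, $P=F$, $z_0=w_0$, and $\lambda=\min\{\lambda_e,D/(\delta_sR^{3/2})\}$. The server obtains $y_r$ from Lemma 2 with $f=G$. Each device spends one epoch computing $\nabla F_i(y_r)$. The output is $y_R$.

In the *device mode*, $\lambda=\min\{\lambda_e,D/(\delta R)\}$. Define $\pi_i=p_i(\delta_i+\delta)/(2\delta)$, so that $\sum_i\pi_i=1$. Algorithm 1 runs on tuples $Y=(y_1,\dots,y_m)$ with $\|Y\|_\pi^2=\sum_i\pi_i\|y_i\|^2$, starting from $(w_0,\dots,w_0)$. Its objective is

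$$P(Y)=\sum_ip_iF_i(y_i)+\frac1{4\lambda}\sum_i\pi_i\|y_i-\bar y\|^2,\qquad \bar y=\sum_i\pi_iy_i .$$

Given the current tuple $X$ with $\pi$-mean $\bar x$, device $i$ applies Lemma 2 at its component $x_i$ to

$$f_i(y)=(p_i/\pi_i)F_i(y)+\langle x_i-\bar x,y\rangle/(2\lambda).$$

It uploads the result $y_i$ and $\nabla F_i(y_i)$. The output is $\sum_ip_iy_i$ from the last round.

In the *gradient mode*, the server runs Nesterov's fast gradient method on $F$, with one device epoch per round.

*Theorem 2:* Under Assumptions 1–3, for all $R,e\ge1$, one of these modes, selected from the problem constants, is a deterministic $(R,e)$-scheme with

$$F(\hat w)-F^*\le\frac{480\,\beta D^2}{T^2}+\min\left\{\frac{2\beta D^2}{R^2},\ \frac{6\,\delta D}{R},\ \frac{3\,\delta_sD}{\sqrt R}\right\}. \tag{5}$$

Each device sends at most two vectors and receives at most two vectors per round.

*Proof:* See Appendix C. □

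## V. Performance Limits

In place of simulations, we evaluate (5) against lower bounds.

### A. Optimality of the Bound

Each mode trains on at most one side of the network. The next theorem shows that, with many devices, training on both sides cannot improve the order.

*Theorem 3:* Fix $\beta,D,\delta,\delta_s>0$, $m\ge2$, and $R,e\ge1$, and let $d$ be sufficiently large. For every randomized $(R,e)$-scheme, there is an instance satisfying Assumptions 1–3, with $p_i=1/m$ and $\delta_i=\delta$, such that

$$\mathbb E F(\hat w)-F^*\ge\frac1{720}\left[\frac{\beta D^2}{T^2}+\min\left\{\frac{\beta D^2}{R^2},\ \frac{\delta D}{R},\ \frac{\delta_sD}{\sqrt R},\ \frac{\sqrt m\,\delta_sD}{R}\right\}\right]. \tag{6}$$

If $m\ge R$ or $\delta_s\ge\delta/\sqrt m$, the last entry can be deleted, and (5) is optimal up to a universal constant.

*Proof:* See Appendix D. □

In the main hard instance, each device sees the next useful direction only after a private offset has been added to it. The offsets make the device gradients large and block further local progress. They nearly cancel in the average, so the uninformative loss $G=0$ has small divergence.

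The two theorems also determine the rounds needed for an accuracy $\Delta$. In the worst case over $m$ and $d$, this number is

$$\Theta\Big(R_\Delta+\frac1e\sqrt{\beta D^2/\Delta}\Big),\qquad R_\Delta=1+\min\left\{\sqrt{\frac{\beta D^2}{\Delta}},\ \frac{\delta D}{\Delta},\ \frac{\delta_s^2D^2}{\Delta^2}\right\}.$$

Hence $\Theta(1+\sqrt{\beta D^2/\Delta}/R_\Delta)$ epochs per round are necessary and sufficient to reach $O(R_\Delta)$ rounds.

### B. Validity of an Auxiliary Dataset

Let $B=\min\{\beta D^2/R^2,\delta D/R\}$. The device and gradient modes attain $O(\beta D^2/T^2+B)$ without auxiliary data.

*Corollary 1:* (a) If $\delta_s\ge\delta/\sqrt{\min\{m,R\}}$, every $(R,e)$-scheme has worst-case error at least $(\beta D^2/T^2+B)/720$ in high dimension.

(b) If $\delta_s\le\theta\min\{\delta/\sqrt R,\ \beta D/R^{3/2}\}$, then the error $480\beta D^2/T^2+3\theta B$ is attainable.

*Proof:* Substitute the conditions into (6) and (5), respectively. □

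The condition in [1, Lemma 5] compares two upper bounds for one scheme and does not involve $R$. Corollary 1 concerns the best possible scheme, and its requirement on the dataset becomes stricter as training continues. It is a worst-case statement, so it does not exclude gains on particular datasets.

### C. Nonconvex Auxiliary Losses

The restriction on $m$ disappears if convexity is required only of the device losses.

*Theorem 4:* Let $m\ge2$, and let Assumptions 1–3 hold, except that $G$ need not be convex. Put

$$M=\min\{\beta D^2/R^2,\ \delta D/R,\ \delta_sD/\sqrt R\}.$$

(a) If $e$ is sufficiently large in terms of $\beta,D,\delta,\delta_s,R$, a deterministic $(R,e)$-scheme has error at most $6M$.

(b) For every $e$ and sufficiently large $d$, every deterministic $(R,e)$-scheme has error at least $M/800$ on some instance with $p_i=1/m$ and $\delta_i=\delta$.

*Proof:* See Appendix E. □

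### D. Performance Comparison

Table I lists the guarantees under Assumptions 1–3. Up to a constant, (5) is never larger than the rates in the second and third rows, because $\delta\le\bar\delta$ and $B\le(\beta\delta^2D^4)^{1/3}R^{-4/3}$.

**TABLE I. Error Bounds up to Constants**

| Scheme | Error |
|---|---|
| ES co-training [1] | $1/T$, above a positive floor |
| Local gradient descent [3], [4] | $\beta D^2/T+\min\{(\beta\bar\delta^2D^4)^{1/3}R^{-2/3},\ \bar\delta D/\sqrt R\}$ |
| Fast gradient method, or sliding [6] without Hessian similarity | $\beta D^2/R^2$ |
| Theorem 2 (optimal for $m\ge R$) | $\beta D^2/T^2+\min\{\beta D^2/R^2,\ \delta D/R,\ \delta_sD/\sqrt R\}$ |

## VI. Conclusion

We have shown that the error floor of ES co-training is real and that an accelerated correction removes it. For smooth convex losses in high dimension, the resulting rate is optimal when $m\ge R$ or $\delta_s\ge\delta/\sqrt m$. For convex $G$ with $m<R$ and $\delta_s<\delta/\sqrt m$, our bounds differ by a factor of at most $O(\sqrt{R/m})$, and we leave this case open. Stochastic gradients and partial participation are not covered.

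## Appendix A: Proofs of Lemma 1 and Theorem 1

*Lemma 1.* The function $h_i=F_i-F$ is $\delta_i$-Lipschitz, and $\sum_ip_ih_i(z)=0$. Therefore

$$\sum_ip_iF(y_i)=\sum_ip_iF_i(y_i)-\sum_ip_i\big(h_i(y_i)-h_i(z)\big).$$

Jensen's inequality gives the claim.

*Theorem 1(a).* For a convex $\beta$-smooth $f$, a gradient step $x\mapsto x^+$ with $\eta\le1/\beta$ does not increase $f$. It also satisfies the standard inequality $2\eta(f(x^+)-f(u))\le\|x-u\|^2-\|x^+-u\|^2$. After $k$ steps, this gives

$$2\eta k\,(f(x^k)-f(u))\le\|x^0-u\|^2-\|x^k-u\|^2. \tag{7}$$

Put $\tau_j=\eta e_j$ and $\tau=\eta e$. In round $r$, let $y_i$ be the device models, $y=\sum_ip_iy_i$, and $V^2=\sum_ip_i\|y_i-y\|^2$. Average (7) over the devices and use Lemma 1 with $z=y$:

$$2\tau_1(F(y)-F(u))\le\|w_{r-1}-u\|^2-\|y-u\|^2-V^2+2\tau_1\bar\delta V .$$

The last two terms sum to at most $\tau_1^2\bar\delta^2$.

A server step with $g=\nabla G(x)$ satisfies

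$$F(x-\eta g)-F(x)\le-\eta\langle\nabla F(x),g\rangle+\tfrac\eta2\|g\|^2\le\tfrac\eta2\|g-\nabla F(x)\|^2 .$$

Hence $F(w_r)\le F(y)+\tau_2\delta_s^2/2$. Let $H=(1-\alpha)F+\alpha G$ and $C=\tau_1^2\bar\delta^2+\tau_1\tau_2\delta_s^2$. Adding (7) for the server gives, for every $u$,

$$2\tau(H(w_r)-H(u))\le\|w_{r-1}-u\|^2-\|w_r-u\|^2+C. \tag{8}$$

We now use the suffix argument of Shamir and Zhang [15]. Let $S_k$ be the mean of $H(w_{R-k+1}),\dots,H(w_R)$. For $k<R$, summing (8) over the last $k$ rounds with $u=w_{R-k}$ gives $S_k\le H(w_{R-k})+C/(2\tau)$. Since $(k+1)S_{k+1}=kS_k+H(w_{R-k})$, we obtain

$$S_k\le S_{k+1}+\frac{C}{2\tau(k+1)}.$$

Summing (8) over all rounds with $u=w^*$ bounds $S_R$. With $\xi=\|w_R-w^*\|$, these inequalities yield

$$H(w_R)-H(w^*)\le\frac{D^2-\xi^2}{2\tau R}+\frac{C(1+\ln R)}{2\tau}.$$

Finally, $F-H$ is $\alpha\delta_s$-Lipschitz, and $\alpha\delta_s\xi-\xi^2/(2\tau R)\le\tau R\alpha^2\delta_s^2/2$. This proves (2).

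*Theorem 1(b).* Let $\mu=\min\{\beta,1/(2\eta T)\}$, $F_i(w)=\mu w^2/2$, $G(w)=F(w)-\delta_sw$, and $w_0=D$. Every step multiplies the model by $1-\eta\mu$, and every server step also adds $\eta\delta_s$. Since $(1-\eta\mu)^T\ge1/2$,

$$F(w_R)\ge\mu(D+\alpha\eta T\delta_s)^2/8 .$$

This is at least $\beta D^2/8$ if $\mu=\beta$, and at least $\alpha\delta_sD/4$ otherwise. Extending $F$ affinely outside an interval containing $0$ and all iterates makes the losses Lipschitz. □

## Appendix B: Proofs of Lemmas 2 and 3

*Lemma 2.* We use two published bounds for a convex $\ell$-smooth function $\Phi$ with minimizer $\hat x$. Each method makes $n$ gradient queries.

- From $x$, the fast gradient method returns $x'$ with $\Phi(x')-\Phi(\hat x)\le2\ell\|x-\hat x\|^2/(n+1)^2$ [13, Theorem 4.4].
- From $x'$, the method OGM-G returns $y$ with $\|\nabla\Phi(y)\|^2\le4\ell(\Phi(x')-\Phi(\hat x))/(n+1)^2$ [14, Theorem 6.1].

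Run them in sequence, as described in [14, Remark 3.1], with $\ell=2\beta+1/\lambda$ and $n=\lfloor(e-1)/2\rfloor$. Then

$$(n+1)^2\ge e^2/4\ge15+30\lambda\beta=15\lambda\ell .$$

Thus $\theta:=\lambda\|\nabla\Phi(y)\|\le\|x-\hat x\|/5$. Since $\Phi$ is $(1/\lambda)$-strongly convex, $\|y-\hat x\|\le\theta$. Hence $5\theta\le\|y-x\|+\theta$, which is (3).

*Lemma 3.* Put $g=\nabla P(y_r)$ and $E_r=A_r(P(y_r)-P(u))$. Condition (4) is equivalent to

$$\langle g,y_r-x_r\rangle+\lambda\|g\|^2/2\le\lambda\sigma^2/2 .$$

By convexity and the identity $\gamma_r^2=\lambda A_r$,

$$\begin{aligned}E_r-E_{r-1}&\le A_r\langle g,y_r-x_r\rangle+\gamma_r\langle g,z_{r-1}-u\rangle\\&=A_r\big(\langle g,y_r-x_r\rangle+\tfrac\lambda2\|g\|^2\big)+\tfrac12\|z_{r-1}-u\|^2-\tfrac12\|z_r-u\|^2 .\end{aligned}$$

Summation gives $E_R\le\|z_0-u\|^2/2+RA_R\lambda\sigma^2/2$. Moreover, $\sqrt{A_r}-\sqrt{A_{r-1}}\ge\gamma_r/(2\sqrt{A_r})=\sqrt\lambda/2$, so $A_R\ge\lambda R^2/4$. Dividing by $A_R$ proves the lemma. □

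## Appendix C: Proof of Theorem 2

The gradient mode has error at most $2\beta D^2/R^2$ [13]. For $e\le10$, this is at most $200\beta D^2/T^2$, which proves (5). Assume now that $e\ge11$. Both remaining modes use at most $e-1$ epochs for training and one for the uploaded gradient.

*Server mode.* By (3) and Definition 1,

$$\|y_r-x_r+\lambda\nabla F(y_r)\|\le\tfrac14\|y_r-x_r\|+\lambda\delta_s .$$

The Cauchy–Schwarz inequality gives

$$(s/4+t)^2\le s^2+\tfrac{16}{15}t^2, \tag{9}$$

so (4) holds with $\sigma^2=2\delta_s^2$. By Lemma 3, the error is at most

$$\frac{2D^2}{\lambda R^2}+\lambda\delta_s^2R\le\frac{480\beta D^2}{T^2}+\frac{3\delta_sD}{\sqrt R}.$$

*Device mode.* Since $p_i/\pi_i\le2$, Lemma 2 applies to each $f_i$. Let $\Phi_i$ be the corresponding proximal objective. Let $\Pi Y=(\bar y,\dots,\bar y)$, which is an orthogonal projection for $\|\cdot\|_\pi$. In this inner product,

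$$\nabla P(Y)=\big((p_i/\pi_i)\nabla F_i(y_i)\big)_i+\frac{(I-\Pi)Y}{2\lambda}.$$

Consequently,

$$Y-X+\lambda\nabla P(Y)=\big(\lambda\nabla\Phi_i(y_i)\big)_i+\tfrac12(I-\Pi)(Y-X).$$

The norm of the right side is at most $\frac34\|Y-X\|_\pi$, so (4) holds with $\sigma=0$. Comparing with $(w^*,\dots,w^*)$, Lemma 3 shows that the final tuple satisfies $P(Y)\le F^*+2D^2/(\lambda R^2)$.

Let $V=\|(I-\Pi)Y\|_\pi$. Lemma 1 with $z=\bar y$, together with $p_i\delta_i\le2\delta\pi_i$, gives

$$F(\hat w)\le P(Y)-\frac{V^2}{4\lambda}+2\delta V\le P(Y)+4\lambda\delta^2 .$$

The error is therefore at most $480\beta D^2/T^2+6\delta D/R$. Selecting the mode with the smallest bound proves (5). □

## Appendix D: Proof of Theorem 3

*1) A Family of Losses:* Take $w_0=0$. For $N\ge2$ and $a>0$, set

$$c=\frac D{\sqrt N},\qquad\kappa=\frac c{2N},\qquad\rho=\frac1{8(N+1)\sqrt N},\qquad \nu(w)=\sqrt{D^2+(\|w\|-D)_+^2}-D .$$

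The function $\nu$ is convex, nonnegative, and zero for $\|w\|\le D$. It satisfies $2D+\nu(w)\ge\|w\|$. Its gradient is $z/\sqrt{D^2+\|z\|^2}$, where $z$ is $w$ minus its projection onto the ball of radius $D$. Hence $\nu$ is $1$-Lipschitz and $(1/D)$-smooth. Its role is to handle queries of arbitrary norm.

Let $\mathcal Q=\{q\in\mathbb R^N:1\ge q_1\ge\dots\ge q_N\ge0\}$. Suppose that $v_1,\dots,v_N$ satisfy $\|\sum_kq_kv_k\|\le2\|q\|$ for all $q\in\mathbb R^N$. Define

$$t_k(w)=c\,\mathbf 1_{k=1}+\langle v_k,w\rangle-\rho(2D+\nu(w)),$$

$$f_v(w)=a\max_{q\in\mathcal Q}\Big[\langle q,t(w)\rangle-\frac\kappa2\|q\|^2\Big]+a(N+1)\rho\,\nu(w).$$

The unique maximizer $q(w)$ is the projection of $t(w)/\kappa$ onto $\mathcal Q$, and

$$\nabla f_v=a\sum_kq_kv_k+a\rho\Big(N+1-\sum_kq_k\Big)\nabla\nu . \tag{10}$$

The second term of (10) has norm at most $a/8$. We need four properties.

**(P1)** *$f_v$ is convex and $(9aN^{3/2}/D)$-smooth.* For each fixed $q$, the total coefficient of $\nu$ is positive, so $f_v$ is a maximum of convex functions. The map $q(w)$ is $((2+\rho\sqrt N)/\kappa)$-Lipschitz. By (10), the gradient has Lipschitz constant at most

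$$a(2+\rho\sqrt N)^2/\kappa+a(N+1)\rho/D\le9aN^{3/2}/D,$$

where we used $\rho\sqrt N\le1/24$.

**(P2)** *$f_v\ge0$, with equality at any $w$ such that $\|w\|\le D$, $\langle v_1,w\rangle=-c$, and $\langle v_k,w\rangle=0$ for $k>1$.* The choice $q=0$ gives nonnegativity. At such a point, $t\le0$ and $\nu=0$.

**(P3)** *$f_v(w)\ge a\big[c/2+\langle\sum_kv_k,w\rangle+\rho\|w\|\big]$.* Take $q=(1,\dots,1)$, and use $\nu\ge\|w\|-2D$ and $\kappa N/2=2(N+1)\rho D=c/4$.

**(P4)** *For $r\ge1$, let $f_v^{(r)}$ be defined with the extra constraint $q_k=0$ for $k>r$, so that it depends only on $v_1,\dots,v_r$. If $\langle v_k,w\rangle\le\rho\|w\|$ for all $k>r$, then $f_v$ and $f_v^{(r)}$ have the same value and gradient at $w$.* Indeed, $t_k(w)\le0$ for $k>r$. Setting those coordinates of $q$ to zero preserves feasibility and cannot decrease the objective. The two maximizers therefore coincide.

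*2) The Heterogeneous Instance:* Let $N=R+1$. Take mutually orthogonal $m$-dimensional subspaces $E_1,\dots,E_N$. In $E_k$, choose a unit vector $u_k$ and unit vectors $b_{1,k},\dots,b_{m,k}$ orthogonal to $u_k$ that form a regular simplex. Thus $\sum_ib_{i,k}=0$, and their Gram matrix has norm $m/(m-1)\le2$. Set

$$v_{i,1}=-(u_1+b_{i,1}),\qquad v_{i,k}=(u_{k-1}-b_{i,k-1})-(u_k+b_{i,k})\quad(k\ge2).$$

For fixed $i$, the $2N$ vectors $u_k\pm b_{i,k}$ are orthogonal. Hence the $v_{i,k}$ are orthogonal with norms at most $2$. Let $F_i=f_{v_i}$ and $G=0$.

By (P2), $w^*=c\sum_ku_k$ minimizes every $F_i$, with $\|w^*\|=D$ and $F^*=0$. The mean over $i$ of $\sum_kv_{i,k}$ is $-u_N$. So (P3) gives

$$\langle u_N,w\rangle\le\rho\|w\|\ \Longrightarrow\ F(w)\ge ac/2. \tag{11}$$

We next bound the divergences. By (10), $\|\nabla F_i\|\le a(2\sqrt N+1/8)$, so $\|\nabla F_i-\nabla F\|\le5a\sqrt N$. Let $q_{i,k}$ denote the maximizer of device $i$, with $q_{i,N+1}=0$. Then

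$$\sum_kq_{i,k}v_{i,k}=-\sum_k(q_{i,k}-q_{i,k+1})u_k-\sum_k(q_{i,k}+q_{i,k+1})b_{i,k}.$$

The first sum on the right has norm at most $1$, because its coefficients are nonnegative and total at most $1$. When averaging the second sum over $i$, we may subtract $1$ from every coefficient, since $\sum_ib_{i,k}=0$. The coefficients then lie in $[-1,1]$, so each block contributes at most $2/m$ to the squared norm of the average. Therefore

$$\|\nabla F-\nabla G\|\le a\big(9/8+\sqrt{2N/m}\big)\le3a\max\{1,\sqrt{N/m}\}.$$

All assumptions hold with

$$a=\min\left\{\frac{\beta D}{9N^{3/2}},\ \frac{\delta}{5\sqrt N},\ \frac{\delta_s}3,\ \frac{\delta_s\sqrt m}{3\sqrt N}\right\}. \tag{12}$$

*3) One Block Per Round:* Following the rotation technique of [11], apply a uniformly random orthogonal map $U$ to all the vectors. Fix the scheme's random bits. Consider the *truncated run*, in which device $i$ receives its answers in round $r$ from $f^{(r)}_{Uv_i}$.

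By induction on the rounds, its queries in round $r$ depend on $U$ only through the restriction of $U$ to

$$S_{i,r}=E_1+\dots+E_{r-1}+\operatorname{span}(u_r+b_{i,r}).$$

Every $v_{i,k}$ with $k>r$ is orthogonal to $S_{i,r}$. For $k=r+1$, this uses $u_r-b_{i,r}\perp u_r+b_{i,r}$. Likewise, the output depends only on the restriction of $U$ to $E_1+\dots+E_R$, which is orthogonal to $u_N$.

If $v\perp S$, then, conditionally on $U|_S$, the vector $Uv$ is uniform on a sphere in $(US)^\perp$. Suppose that $\|v\|\le2$, $\dim S\le mN$, and $w$ is determined by $U|_S$. Chebyshev's inequality gives

$$\mathbb P\big(\langle Uv,w\rangle>\rho\|w\|\big)\le\frac4{\rho^2(d-mN)}.$$

At most $mTN+1$ such events are involved. For large $d$, with probability at least $1/2$, every device query satisfies the hypothesis of (P4) and the output satisfies that of (11).

On this event, induction over the queries shows that the true run equals the truncated run. Since $F\ge0$, averaging over $U$ and the random bits gives $\mathbb EF(\hat w)\ge ac/4$. Some fixed $U$ then satisfies the same inequality. By (12) and $N\le2R$, the value $ac/4$ is at least $1/144$ times the minimum in (6).

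*4) The Homogeneous Instance:* This step is the depth argument of [11], applied to our family. Let $N=3T+1$ and $a=\beta D/(9N^{3/2})$. For orthonormal $u_1,\dots,u_N$, put $v_1=-u_1$ and $v_k=u_{k-1}-u_k$. Set $F_i=G=f_v$. Both divergences vanish, $c\sum_ku_k$ is a minimizer with value $0$, and (11) holds.

Arrange all queries in $3T$ layers, so that each query depends only on answers from earlier layers. In each round, use $e$ layers for each of the two server phases and $e$ layers for the devices. Rotate randomly, and answer layer $l$ with $f^{(l)}_{Uv}$.

A query in layer $l$ then depends only on $Uu_1,\dots,Uu_{l-1}$, which are orthogonal to $Uv_k$ for $k>l$. The output depends only on $Uu_1,\dots,Uu_{N-1}$. The argument of step 3 gives, for large $d$,

$$\mathbb EF(\hat w)\ge ac/4=\frac{\beta D^2}{36N^2}\ge\frac{\beta D^2}{576\,T^2}.$$

Choose the harder of the two instances. Since $\max\{x/576,y/144\}\ge(x+y)/720$, we obtain (6). □

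## Appendix E: Proof of Theorem 4

*(a)* The gradient and device modes do not use $G$. For large $e$, Appendix C bounds their errors by $2\beta D^2/R^2$ and $6\delta D/R$. In the server mode, take $\lambda=D/(\delta_sR^{3/2})$ and change the inner solver as follows.

Let $\Phi_G$ and $\Phi_F$ be $G$ and $F$ plus $\|\cdot-x\|^2/(2\lambda)$. Let $\hat x$ minimize $\Phi_F$, and put $\ell=\beta+1/\lambda$ and $\xi=\|x-\hat x\|$. The function $G-F$ is $\delta_s$-Lipschitz, while $\Phi_F$ is $\ell$-smooth and $(1/\lambda)$-strongly convex. Comparing values with those at $\hat x$ gives

$$\Phi_G(x)-\inf\Phi_G\le\frac{\ell\xi^2}2+\delta_s\xi+\frac{\lambda\delta_s^2}2\le\frac\ell2(\xi+\lambda\delta_s)^2 .$$

Run $n\ge25(\lambda\ell)^2$ gradient steps of size $1/\ell$ on $\Phi_G$ from $x$. Each step decreases $\Phi_G$ by at least $\|\nabla\Phi_G\|^2/(2\ell)$. The queried point $y$ with the smallest gradient thus satisfies $\lambda\|\nabla\Phi_G(y)\|\le(\xi+\lambda\delta_s)/5$.

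Put $\theta=\lambda\|\nabla\Phi_F(y)\|$. Then $\theta\le(\xi+\lambda\delta_s)/5+\lambda\delta_s$ and $\xi\le\|y-x\|+\theta$. Hence

$$\theta\le\tfrac14\|y-x\|+\tfrac32\lambda\delta_s .$$

By (9), condition (4) holds with $\sigma^2=12\delta_s^2/5$. Lemma 3 bounds the error by $4\delta_sD/\sqrt R$. The best of the three modes has error at most $6M$.

*(b)* Let $w_0=0$ and $N=R+1$, with $c$ and $\kappa$ as in Appendix D. For orthonormal $u_1,\dots,u_N$, write

$$x_k=\langle u_k,w\rangle,\qquad t_1=c-x_1,\qquad t_k=x_{k-1}-x_k\quad(k\ge2).$$

Let $\psi(t)=\max_{0\le q\le1}(qt-\kappa q^2/2)$ and $F=a\sum_k\psi(t_k)$. Then $F^*=0$ is attained at $c\sum_ku_k$, and $F\ge3ac/4$ whenever $x_N=0$.

*Device losses.* Split the devices into groups of sizes $m_1=\lceil m/2\rceil$ and $m_2=\lfloor m/2\rfloor$. As in [8], the groups hold alternate terms: a device in group $j$ has

$$F_i=(m/m_j)\,a\sum_{k\equiv j\ (\mathrm{mod}\ 2)}\psi(t_k).$$

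We have $m/m_j\le3$, and the vectors $\nabla t_k$ of one parity are orthogonal with norms at most $\sqrt2$. Thus $F_i$ is convex and $(6a/\kappa)$-smooth, with $\|\nabla F_i\|\le4a\sqrt N$. Since $\|\nabla F\|\le2a\sqrt N$, its divergence is at most $6a\sqrt N$.

*Auxiliary loss.* We use a smooth gate on the tail coordinates, an idea taken from the stochastic lower bounds in [17]. Define

$$\Gamma_k=\Big(1-\kappa^{-2}\sum_{j\ge k}x_j^2\Big)_+^2,\qquad\varphi_k=x_k\Gamma_k,\qquad G=a\sum_k\psi(t_k+\varphi_k).$$

We have $\|\nabla\Gamma_k\|\le2/\kappa$ everywhere and $\|\nabla^2\Gamma_k\|\le8/\kappa^2$ almost everywhere.

At any point, $S=\{k:\Gamma_k>0\}$ is a final segment of the indices, and $\sum_{k\in S}x_k^2\le\kappa^2$. Hence $\|\varphi\|\le\kappa$. The Jacobian $J$ of $\varphi$ has rows $\Gamma_ku_k+x_k\nabla\Gamma_k$, which vanish outside $S$, so $\|J\|\le3$. The Jacobian $K$ of $t$ has norm at most $2$.

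Let $q_k=\psi'(t_k)$ and $\tilde q_k=\psi'(t_k+\varphi_k)$. Then $\|\tilde q-q\|\le\|\varphi\|/\kappa\le1$. The first entry of $\tilde q$ on $S$ is at most $1$. Each other entry on $S$ is at most $(|x_{k-1}|+|x_k|+|\varphi_k|)/\kappa$, with $k-1\in S$. Therefore $\|\tilde q_S\|\le4$, and

$$\|\nabla G-\nabla F\|=a\|K^\top(\tilde q-q)+J^\top\tilde q\|\le14a .$$

The gradient $\nabla G=a(K+J)^\top\tilde q$ is locally Lipschitz, and $\tilde q$ is $(5/\kappa)$-Lipschitz. Also,

$$\nabla^2\varphi_k=u_k\nabla\Gamma_k^\top+\nabla\Gamma_ku_k^\top+x_k\nabla^2\Gamma_k$$

almost everywhere. It follows that, almost everywhere,

$$\|\nabla^2G\|\le\frac{25a}\kappa+a\Big\|\sum_{k\in S}\tilde q_k\nabla^2\varphi_k\Big\|\le\frac{(25+16+32)a}{\kappa}.$$

So $G$ is $(73a/\kappa)$-smooth. All requirements hold with

$$a=\min\{\beta D/(146N^{3/2}),\ \delta/(6\sqrt N),\ \delta_s/14\}.$$

*Resisting oracle.* Suppose that $x_k=0$ for all $k>r$, where $0\le r<N$. The terms of $G$ with $k>r+1$ then have zero value and gradient. For $k=r+1$, we have $\nabla(t_k+\varphi_k)=u_r$, with the convention $u_0=0$. The gradients of the earlier terms lie in $\operatorname{span}(u_1,\dots,u_r)$. Thus $u_1,\dots,u_r$ determine the answer to such a query to $G$.

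Choose the $u_k$ during the run, each orthogonal to the earlier ones and to all queries already answered. This is possible for large $d$. By the preceding paragraph, server queries never require a new vector.

At the device phase of round $r$, the vectors $u_1,\dots,u_{r-1}$ are fixed. First answer the group that does not hold term $r$. Its terms with $k>r$ have $t_k=0$, so they contribute zero value and gradient. Then choose $u_r$ and answer the other group, whose terms with $k>r$ vanish in the same way. This order is permitted because devices do not communicate during the phase.

Finally, choose $u_N$ orthogonal to the output as well. All answers agree with the resulting instance, and

$$F(\hat w)-F^*\ge\frac{3aD}{4\sqrt N}\ge\frac M{800}.$$

□

## References

[1] T. Xiang, Y. Bi, X. Chen, Y. Liu, B. Wang, X. Shen, and X. Wang, "Federated learning with dynamic epoch adjustment and collaborative training in mobile edge computing," *IEEE Trans. Mobile Comput.*, 2024, doi: 10.1109/TMC.2023.3288392.

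[2] S. Wang et al., "When edge meets learning: Adaptive control for resource-constrained distributed machine learning," in *Proc. IEEE INFOCOM*, 2018.

[3] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," in *Proc. NeurIPS*, 2020.

[4] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang, "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," 2026, *arXiv:2607.14731*.

[5] V. S. Mai, R. J. La, and T. Zhang, "Federated learning with server learning: Enhancing performance for non-IID data," 2022, *arXiv:2210.02614*.

[6] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari, "Optimal gradient sliding and its application to distributed optimization under similarity," 2022, *arXiv:2205.15136*.

[7] B. Woodworth, K. Mishchenko, and F. Bach, "Two losses are better than one: Faster optimization using a cheaper proxy," in *Proc. ICML*, 2023.

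[8] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[9] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," in *Proc. NeurIPS*, 2018.

[10] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, 2015.

[11] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *Proc. NeurIPS*, 2018.

[12] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM J. Optim.*, vol. 23, 2013.

[13] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, pp. 183–202, 2009.

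[14] D. Kim and J. A. Fessler, "Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions," *J. Optim. Theory Appl.*, vol. 188, pp. 192–219, 2021. Numbering follows *arXiv:1803.06600*.

[15] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *Proc. ICML*, 2013.

[16] F. Hanzely, S. Hanzely, S. Horváth, and P. Richtárik, "Lower bounds and optimal algorithms for personalized federated learning," in *Proc. NeurIPS*, 2020.

[17] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.
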